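# How Weak Can the Weak Learner Be? Sharp Thresholds for Self-training in Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how inaccurate a pseudolabeler can be if self-training is to turn it into a strong classifier from a number of unlabeled examples nearly linear in the dimension $d$. The data come from two log-concave classes of unknown shape with Fisher separation $\Delta$. We find two thresholds. For ordinary least-squares self-training, with symmetric noise and large $\Delta$, the critical error is exactly $(3-\sqrt3)/6\approx21.1\%$. Every pseudolabeler below this level is boosted, while above it self-training can decay to random guessing. Auxiliary heads and vector-valued pseudolabels remove this barrier. With no symmetry assumption, every pseudolabeler with advantage $\gamma\ge C/\sqrt\Delta$ is then boosted to error $e^{-\Omega(\Delta)}+\varepsilon$ in polynomial time from $\tilde O(d/\gamma^4)$ unlabeled examples. The square root is optimal in the low-degree model: at advantage $c/\sqrt\Delta$, about $d^{3/2}$ examples are needed. The multi-head analysis also covers polynomial classifiers and any number of components.

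## 1 Introduction

Self-training repeatedly fits a classifier to its own predictions on unlabeled data. The same loop can correct the initial mistakes or reinforce them, so the basic question is how good the initial pseudolabeler has to be.

Frei, Zou, Chen and Gu (2022) gave a sufficient condition for mixtures $x=y\mu+z$ with rotationally symmetric noise. If a linear pseudolabeler has error below a constant $C_{\rm err}$, then self-training comes within $\varepsilon$ of the Bayes error using $\tilde O(d/\varepsilon^2)$ unlabeled examples. Their constant is less than $0.5\%$, whereas a weak learner in the usual sense is only slightly better than chance. They also point out that spherical Gaussian mixtures can be clustered at least as cheaply with no pseudolabeler.

When the shape of the classes is unknown, the pseudolabeler has real work to do. Even for Gaussians, efficient clustering appears to need about $d^2$ examples (Davis et al., 2021). We determine which pseudolabelers allow self-training to succeed from $\tilde O(d)$ examples. Our contributions are the following.

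1. For ordinary least-squares self-training with centrally symmetric log-concave noise and large separation, the best possible constant is $C_{\rm err}=(3-\sqrt3)/6$. The pseudolabeler may be nonlinear and its errors adversarial (Theorem 3.2).
2. A multi-head form of self-training succeeds for any two log-concave classes once the advantage $\gamma$ is at least $C/\sqrt\Delta$, using $\tilde O(d/\gamma^4)$ examples (Corollary 4.3). This is our main result. It follows from a theorem that also allows nonlinear decision boundaries (Theorem 4.2).
3. At advantage $c/\sqrt\Delta$, low-degree tests need about $d^{3/2}$ examples even to detect the two classes (Theorem 4.4). In this model of computation, multi-head self-training therefore boosts the weakest learners that can be boosted from nearly linear data, up to a constant factor in the advantage.

If the noise is an unknown linear image of a rotationally symmetric distribution, both positive results reach the Bayes error plus $\varepsilon$ with $\tilde O(d/\varepsilon)$ further examples.

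**Organization of the paper.** Section 2 reviews earlier work. Sections 3 and 4 state the two thresholds, and Section 5 draws a consequence for semi-supervised learning. Section 6 contains the main arguments and Section 7 some open questions. The remaining proofs are in the appendices.

**Notation.** The letters $C,c$ denote positive universal constants that may change between occurrences. The notation $\tilde O$ hides logarithms of the parameters, including $1/\varepsilon$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\hat{\mathbb E}$ for a sample average. We set $\operatorname{err}(f)=\mathbb P(yf(x)\le0)$ and $\operatorname{sgn}(0)=1$, and $\operatorname{clip}$ is the projection onto $[-1,1]$.

Log-concave distributions may be supported on affine subspaces. We use two standard facts about a real log-concave variable $X$ (Lovász and Vempala, 2007). If it has unit variance, its density is at most $1$. In general,
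$$\mathbb P\big(|X|>t\|X\|_{L^2}\big)\le e^{1-t}.\tag{1}$$

## 2 Related Work

The closest work is Frei et al. (2022), whose concluding questions ask for better sample complexity and for nonlinear classifiers. Their results are not contained in ours, since they treat logistic-type losses and some noise that is not log-concave. Other analyses of self-training in mixture models include Oymak and Gulcu (2020), Kumar et al. (2020) and Chen et al. (2020).

Wei et al. (2021) and Lang et al. (2024) prove that pseudolabel errors are corrected under expansion assumptions. Their bounds concern students that are robust to input perturbations, and they do not provide an efficient algorithm to find one. We analyze explicit iterations and use no input perturbations. Mixing weak labels with the student's own predictions, as Algorithm 2 does, appears in the confidence loss of Burns et al. (2024).

For clustering, Kannan et al. (2008) treat log-concave components whose separation is large compared with their largest standard deviation. Boedihardjo and Xie (2026) study when two log-concave measures admit a quadratic separator. Affine-invariant methods include Brubaker and Vempala (2008) for Gaussians and Wang et al. (2020) for elliptical noise with positive excess kurtosis. Azar and Nadler (2024) show that labels close a computational gap in sparse Gaussian classification.

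Our proofs borrow several ideas. With its anchor and temperature set to zero, the objective of Algorithm 2 is the discriminative clustering relaxation of Bach and Harchaoui (2007), in the form derived by Flammarion et al. (2017). Their affine-invariant guarantee uses at least order $d^2$ examples and independent noise coordinates. Removing spurious optima by adding columns to a factorization goes back to Burer and Monteiro (2003) and Journée et al. (2010). Localization was combined with the Remez inequality by Nazarov et al. (2002) and Carbery and Wright (2001). The lower bound follows the hidden-direction method of Diakonikolas et al. (2017), with conditional moment matching as in Damian et al. (2024). Its new ingredient is a construction that matches these moments while keeping both classes log-concave.

## 3 Ordinary Self-training Has a Sharp Error Threshold

We begin with the model.

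**Definition 3.1.** In a *two-class log-concave mixture*, $y$ is uniform on $\{\pm1\}$ and $x\mid y$ is log-concave on $\mathbb R^d$, with mean $\mu_y$ and covariance $\Sigma_y$. Its *separation* is
$$\Delta=\sup_w\frac{\langle w,\mu_+-\mu_-\rangle}{\sqrt{2\,w^\top(\Sigma_++\Sigma_-)w}}.$$
The mixture is *symmetric* if $x=y\mu+z$, where $z$ is independent of $y$, has nonsingular covariance, and has the same law as $-z$. It is *elliptical* if, in addition, $z$ is a linear image of a rotationally symmetric vector.

For a symmetric mixture with isotropic noise, $\Delta=\|\mu\|$. In general, only one unknown direction has to separate the classes, and the variance in other directions is unrestricted. Below, a *linear function* means $\langle w,x\rangle$ when we are considering symmetric mixtures, and includes an intercept otherwise.

> **Algorithm 1: Least-squares self-training**
>
> **Input:** a classifier $h$ and $T$ independent batches of $B$ unlabeled examples. Set $f_0=h$.
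>
> For $t=0,\dots,T-1$:
> 1. Give each point of batch $t$ the pseudolabel $\operatorname{sgn}f_t(x)$.
> 2. Let $f_{t+1}$ be the least-squares linear fit to these pseudolabels.
>
> **Output:** $f_T$.

**Theorem 3.2.** *Let $C_{\rm err}=(3-\sqrt3)/6$, $\eta\in(0,1/5)$, $\varepsilon\in(0,1/2)$ and $\Delta\ge C/\eta$.*

*(a) Take any symmetric log-concave mixture with separation $\Delta$ and any classifier $h$ with $\operatorname{err}(h)\le C_{\rm err}-\eta$. With $T=O(\log\frac1{\eta\varepsilon})$ and $B=\tilde O(d/\eta^2)$, Algorithm 1 satisfies*
$$\operatorname{err}(f_T)\le e^{-\Delta/6}+\varepsilon$$
*with probability at least $0.9$. If the mixture is elliptical, then $B=\tilde O(d/\eta^2+d/\varepsilon)$ gives $\operatorname{err}(f_T)\le\operatorname{err}_{\rm Bayes}+\varepsilon$.*

*(b) There are a symmetric log-concave mixture in $\mathbb R^2$ with separation $\Delta$ and a linear classifier $h$ with $\operatorname{err}(h)=C_{\rm err}+\eta$ such that, with infinite batches, $\operatorname{err}(f_t)\to1/2$.*

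The last phase of this convergence needs no symmetry. We state it separately because we will use it again.

**Proposition 3.3.** *Take any two-class log-concave mixture with $\Delta\ge100$, and suppose $\operatorname{err}(h)\le10^{-4}$ and $\varepsilon\in(0,1/2)$. If $T\ge\log_2(1/\varepsilon)$ and $B\ge CdT\log^2(1/\varepsilon)$, then $\operatorname{err}(f_T)\le e^{-\Delta/6}+\varepsilon$ with probability at least $0.99$. If the mixture is elliptical and $B\ge CdT/\varepsilon$, then $\operatorname{err}(f_T)\le\operatorname{err}_{\rm Bayes}+\varepsilon$ with the same probability.*

The rate $e^{-\Theta(\Delta)}$ cannot be improved in general, since Laplace noise has Bayes error $\frac12e^{-\sqrt2\Delta}$. Nor can the Bayes error always be reached without labels. Start from the densities of $N(\pm\Delta,1)$. Add to one, and subtract from the other, a tiny smooth compactly supported function that has integral zero and is nonzero at the origin. Both classes stay log-concave and the law of $x$ is unchanged, but the Bayes boundary moves.

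## 4 Multi-head Self-training Converts Much Weaker Learners

Algorithm 1 commits to a label $\pm1$ even where the classifier is unsure. We give the student auxiliary outputs $g(x)$ alongside its prediction $f(x)$, and we normalize them jointly. A pseudolabel can then have length close to one while its prediction coordinate stays small.

Let $\mathcal P_p$ be the space of polynomials on $\mathbb R^d$ of degree at most $p\ge1$, and let $N=\dim\mathcal P_p$.

> **Algorithm 2: Multi-head self-training**
>
> **Input:** $n$ unlabeled examples, a pseudolabeler $h:\mathbb R^d\to[-1,1]$, a degree $p$, an anchor weight $\lambda$, a temperature $\tau$, and a number of rounds $T$.
>
> Choose $\phi=(\phi_1,\dots,\phi_k)$ in $\mathcal P_p$ that span the restriction of $\mathcal P_p$ to the sample and satisfy $\hat{\mathbb E}\phi\phi^\top=I$. Set $\xi=\tau/\sqrt k$, $w_0=0$ and $W_0=\xi I_k$.
>
> For $t=0,\dots,T-1$, with $f_t=\langle w_t,\phi\rangle$ and $g_t=W_t^\top\phi$:
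> 1. Form the pseudolabels $Y_t=(f_t+\lambda h,\ g_t)/\rho_t$, where $\rho_t=\sqrt{\tau^2+(f_t+\lambda h)^2+\|g_t\|^2}$.
> 2. Refit all heads by least squares: $(w_{t+1},W'_{t+1})=\hat{\mathbb E}[\phi Y_t^\top]$.
> 3. Obtain $W_{t+1}$ from $W'_{t+1}$ by raising every singular value below $\xi$ to $\xi$.
>
> **Output:** $f_T$.

Step 3 keeps the auxiliary heads from collapsing. Without these heads, and with $\lambda=\tau=0$, the update is that of Algorithm 1. The analysis applies to a model broader than Definition 3.1.

**Definition 4.1.** A distribution of $(x,y)\in\mathbb R^d\times\{\pm1\}$ has *log-concave components* if there is a discrete latent variable $J$ such that $y$ is a function of $J$ and $x\mid J$ is log-concave. Its degree-$p$ approximation error is $\alpha_p=\min_{f\in\mathcal P_p}\|f(x)-y\|_{L^2}$. A function $h:\mathbb R^d\to[-1,1]$ has *advantage $\gamma$* if $\mathbb E[yh(x)]\ge\gamma$. It has *advantage $\gamma$ on every component* if $\mathbb E[yh(x)\mid J]\ge\gamma$.

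A classifier with error $(1-\gamma)/2$ has advantage $\gamma$. In a two-class mixture, the least-squares formula gives $\alpha_1^2=1/(1+\Delta^2)$.

**Theorem 4.2.** *Suppose the data have log-concave components and $h$ has advantage $\gamma>0$ on every component. Let $\theta\in(0,1]$ satisfy $\alpha_p\le\theta^{2p}$. Run Algorithm 2 with*
$$\lambda=\theta^{4p-1},\qquad\tau=\theta^{4p},\qquad n\ge\frac{CN}{\tau}\log^4\frac{2N}\tau,\qquad T\ge\frac{Cn}{\tau^7}\log^4\frac{2N}\tau.$$
*Then, with probability at least $0.99$,*
$$\operatorname{err}(f_T)\le Cp\,\theta/\gamma.$$

The number of components, their weights and their covariances enter only through $\alpha_p$. For a nonlinear example, take four components labeled in an XOR pattern. Suppose two linear forms are within $L^4$ distance $\sigma$ of the two signs that define the pattern. Their product shows that $\alpha_2\le2\sigma+\sigma^2$, whatever the data do in the other directions.

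**Corollary 4.3.** *Take any two-class log-concave mixture and any $h$ with advantage $\gamma\ge C/\sqrt\Delta$. Given $\gamma$, Algorithm 2 (applied to a centered version of $h$) followed by Algorithm 1 reaches error $e^{-\Delta/6}+\varepsilon$ with probability at least $0.95$. It uses $\tilde O(d/\gamma^4)$ unlabeled examples and polynomial time. For elliptical mixtures, $\tilde O(d/\gamma^4+d/\varepsilon)$ examples give error $\operatorname{err}_{\rm Bayes}+\varepsilon$.*

*Proof.* From $O(\gamma^{-2})$ examples, obtain $b\in[-1,1]$ with $|b-\mathbb Eh|\le\gamma/2$, with probability $0.99$. The classes are balanced, so $\mathbb E[h\mid y]=\mathbb Eh+y\,\mathbb E[yh]$. Hence $(h-b)/2$ has advantage $\gamma/4$ on both classes. Apply Theorem 4.2 with $p=1$ and $\theta=c\gamma$, which is allowed because $\alpha_1\le1/\Delta\le\theta^2$. For small $c$ the resulting error is at most $10^{-4}$, and Proposition 3.3 finishes the proof. ∎

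We next show that the condition $\gamma\gtrsim\Delta^{-1/2}$ is not specific to our algorithm.

**Theorem 4.4.** *For every $\gamma\in(0,c)$ and every $d$, there are two-class log-concave mixtures $\mathcal D_v$, indexed by $v\in\{\pm d^{-1/2}\}^d$, with features $x=(t,z)\in\mathbb R\times\mathbb R^d$, and a null distribution $\mathcal Q$ of $x$, such that the following hold.*

*(a) Each $\mathcal D_v$ has separation at least $c/\gamma^2$, and $h(x)=\operatorname{sgn}t$ has advantage $\gamma$ on both of its classes.*

*(b) Let $P$ be the law of $n$ unlabeled examples from $\mathcal D_v$ for a uniformly random $v$, and let $Q=\mathcal Q^{\otimes n}$. Let $\psi\in L^2(Q)$ be a polynomial of degree at most $D$ in $z_1,\dots,z_n$, with arbitrary dependence on $t_1,\dots,t_n$. If $n\le c\,d^{3/2}/D^{9/2}$, then*
$$(\mathbb E_P\psi-\mathbb E_Q\psi)^2\le\frac{CnD^{9/2}}{d^{3/2}}\operatorname{Var}_Q\psi.$$

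*(c) A learner that attains error $1/4$ with probability $0.9$ on every $\mathcal D_v$ yields a test between the two hypotheses that errs with probability at most $0.15$. The test needs $O(d)$ further examples and polynomial further time.*

Part (b) is unconditional. Reading it as hardness for all efficient learners relies on the low-degree heuristic (Kunisky et al., 2019). Under that heuristic, the sample size jumps from $d^{1+o(1)}$ to at least $d^{3/2-o(1)}$ as $\gamma\sqrt\Delta$ falls from a large constant to a small one.

## 5 Semi-supervised Learning with $\tilde O(1+d/\Delta)$ Labeled Examples

A weaker pseudolabeler takes fewer labels to train. For well-separated classes of unknown shape, the number of labels can thus be far below the dimension.

**Corollary 5.1.** *Take any two-class log-concave mixture with known separation $\Delta\ge C$. There is a polynomial-time procedure that reaches error $e^{-\Delta/6}+\varepsilon$ with probability at least $0.9$, using $O(1+d\log^2(\Delta)/\Delta)$ labeled examples and $\tilde O(d\Delta^2)$ unlabeled examples. For elliptical mixtures, $\tilde O(d/\varepsilon)$ more unlabeled examples give error $\operatorname{err}_{\rm Bayes}+\varepsilon$.*

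The proof is in Appendix C.

## 6 Proof of Main Results

### 6.1 Ordinary self-training

The value of $C_{\rm err}$ comes from the first inequality below.

**Lemma 6.1.** *Let $Z$ be symmetric and log-concave with unit variance. For $q>0$ and $\ell\ge1$,*
$$q\,\mathbb E\big[|Z|\mathbf 1(|Z|>q)\big]\le1/\sqrt3,\qquad\mathbb P(|Z|>\ell q)\le\mathbb P(|Z|>q)^\ell.$$

*Proof.* The density of $|Z|$ is nonincreasing, so it is a mixture of uniform densities on intervals $[0,b]$. Let $U$ be uniform on $[0,b]$. If $b>q$, then
$$q\,\mathbb E[U\mathbf 1(U>q)]=\frac{q(b^2-q^2)}{2b}\le\frac{b^2}{3\sqrt3}=\frac{\mathbb EU^2}{\sqrt3}.$$
If $b\le q$, the left side is zero. Averaging over $b$ gives the first inequality. The second holds because $t\mapsto\log\mathbb P(|Z|>t)$ is concave on $[0,\infty)$ and vanishes at $0$. ∎

*Proof of Theorem 3.2(a).* The algorithm is invariant under invertible linear maps, so assume that $z$ is isotropic and $\mu=\Delta e_1$. By Lemma A.1, with probability $0.99$ every fit is within $\nu=c\eta$ in $L^2$ of the projection of its pseudolabels onto linear functions.

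Consider a round whose pseudolabels $\hat y$ have error at most $\epsilon=C_{\rm err}-\eta'$, where $\eta'\ge\eta$ and $\epsilon\ge10^{-4}$. Then $m=\mathbb E[y\hat y]\ge1/\sqrt3+2\eta'$. Write the new fit as $f=\langle w,x\rangle=ay+\langle w,z\rangle$. We have $\|\hat y-f\|_{L^2}\le2$, and
$$|\mathbb E[(\hat y-f)g]|\le\nu\|g\|_{L^2}\quad\text{for every linear }g.\tag{2}$$
Taking $g=x_1/\Delta=y+z_1/\Delta$ gives $|m-a|\le\kappa:=2\nu+2/\Delta$. In particular $a>0$ and $w\neq0$.

Set $Z=\langle w,z\rangle/\|w\|$, $r=a/\|w\|$ and $\beta=\mathbb E[\hat yZ]$. Then $\operatorname{err}(f)=\mathbb P(Z>r)$, which is at most $10^{-4}$ if $r\ge100$. Suppose $r<100$. Taking $g=f/\|w\|=ry+Z$ in (2) gives $\|w\|\le\beta+C\kappa$.

Choose $q>0$ with $\mathbb P(Z>q)=\epsilon$. The variable $-yZ$ has the law of $Z$, and the event $\hat y\ne y$ has probability at most $\epsilon$. By Lemma 6.1,
$$\beta=2\,\mathbb E[-yZ\,\mathbf 1(\hat y\ne y)]\le2\,\mathbb E[Z\,\mathbf 1(Z>q)]\le\frac1{\sqrt3\,q}.$$
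Therefore
$$\frac1{\sqrt3}+2\eta'\le a+\kappa=r\|w\|+\kappa\le\frac r{\sqrt3\,q}+C\kappa.$$
Our conditions on $\nu$ and $\Delta$ make $C\kappa\le\eta$, so $r\ge(1+\eta')q$. The second part of Lemma 6.1 gives $2\operatorname{err}(f)\le(2\epsilon)^{1+\eta'}$. Since $2\epsilon\le1/2$, in both cases
$$\operatorname{err}(f)\le\max\{10^{-4},\ 2^{-\eta'}\epsilon\}.$$
Until the bound reaches $10^{-4}$, each round multiplies the gap $\eta'$ by at least $1+10^{-4}/2$. This takes $O(\log(1/\eta))$ rounds, after which Proposition 3.3 applies. ∎

*Proof of Theorem 3.2(b).* Let $x=(y+\sigma z_1,z_2)$, where $z$ is uniform on $[-1,1]^2$ and $\sigma=\sqrt3/\Delta\le1/2$. The separation is $\Delta$. Consider $\hat y=\operatorname{sgn}(mx_1+x_2)$ with $0<m\le1/\sqrt3$. Since $|mx_1|\le1$,
$$\mathbb E[\hat y\mid x_1,y]=mx_1,\qquad\mathbb E[\hat yx_2\mid x_1]=(1-m^2x_1^2)/2.$$
Thus $\hat y$ has error $(1-m)/2$, and the next classifier has the same form with slope
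$$m'=\frac{2m}{3\big(1-m^2(1+\Delta^{-2})\big)}.\tag{3}$$
Start at $m_0=1/\sqrt3-2\eta$, which has error $C_{\rm err}+\eta$. For $\Delta\ge C/\eta$ we have $m_0^2(1+\Delta^{-2})<1/3$, so the slope decreases geometrically to zero. ∎

The anchor $\lambda h$ alone would not repair this example. Take $\sigma=0$ and use the pseudolabels $\operatorname{sgn}(f_t+\lambda h)$. The function $f_t+\lambda h$ is odd in $x$ and increasing in $x_2$, so these pseudolabels have the form above, with a slope between those of $f_t$ and $h$. By (3), the slope never exceeds $m_0$.

### 6.2 Multi-head self-training

Auxiliary heads make optimization easier, but they might also let the student look confident while copying the mistakes of $h$. The key lemma rules this out. If a polynomial map stays near the unit sphere on a log-concave component, then each coordinate is nearly constant there, regardless of the dimension and the number of heads. Let $\chi(r)=\min\{|r-1|,1\}$.

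**Lemma 6.2.** *Let $X$ be log-concave, and let $F=(f,g)$ be a polynomial map of degree at most $p$ into any Euclidean space, with first coordinate $f$. Then $u=\operatorname{clip}f(X)$ satisfies*
$$\mathbb E|u-\mathbb Eu|\le512\,p\,\big(\mathbb E\chi(\|F(X)\|)\big)^{1/(2p)}.$$

Two more lemmas handle optimization and sampling. For weights $V=(w,W)$, write $F=(f,g)=V^\top\phi$ and define
$$L(V)=\hat{\mathbb E}\big[\|F\|^2+1-2\rho\big],\qquad\rho=\sqrt{\tau^2+(f+\lambda h)^2+\|g\|^2}.$$

**Lemma 6.3.** *For every sample, with $T$ as in Theorem 4.2, Algorithm 2 satisfies $L(V_T)\le\min_VL(V)+21\tau$.*

**Lemma 6.4.** *With $n$ as in Theorem 4.2, the following holds with probability at least $0.995$. For all $f\in\mathcal P_p$ and all polynomial maps $F$ of degree at most $p$,*
$$\big|(\mathbb E-\hat{\mathbb E})[h\,(y-\operatorname{clip}f)]\big|\le\sqrt\tau,\qquad\big|(\mathbb E-\hat{\mathbb E})\chi(\|F\|)\big|\le\sqrt\tau.$$

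The labels of the sample appear only in the analysis. Although the student has about $N^2$ parameters, Lemma 6.4 needs only $\tilde O(N/\tau)$ examples. All three lemmas are proved in Appendix B.

*Proof of Theorem 4.2.* Let $f^*$ attain $\alpha_p$. By Markov's inequality, $\hat{\mathbb E}(f^*-y)^2\le200\tau$ with probability at least $0.995$. We work on this event and that of Lemma 6.4.

The student $(f^*,0)$ has $\rho\ge y(f^*+\lambda h)$, so its loss is at most $\hat{\mathbb E}[(f^*-y)^2-2\lambda hy]$. By Lemma 6.3,
$$L(V_T)\le C\tau-2\lambda\hat{\mathbb E}[hy].\tag{4}$$

Let $F=(f,g)$ be the final student and let $u=\operatorname{clip}f$. Consider the unit vector $\bar Y=(\tau,f+\lambda h,g)/\rho$, with first two coordinates $\bar Y^{(0)},\bar Y^{(1)}$. Put $r^2=\hat{\mathbb E}\|(0,F)-\bar Y\|^2$. Then $\hat{\mathbb E}\chi(\|F\|)\le r$ and $\hat{\mathbb E}|u-\bar Y^{(1)}|\le r$. Since $\rho=\langle(0,F),\bar Y\rangle+\tau\bar Y^{(0)}+\lambda h\bar Y^{(1)}$,
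$$L(V_T)=r^2-2\tau\hat{\mathbb E}\bar Y^{(0)}-2\lambda\hat{\mathbb E}[h\bar Y^{(1)}]\ \ge\ r^2-2\tau-2\lambda r-2\lambda\hat{\mathbb E}[hu].$$
Combine this with (4), using $2\lambda r\le r^2/2+2\lambda^2$ and $\lambda^2\le\tau$. Writing $r=s\sqrt\tau$ and recalling $\tau/\lambda=\theta$, we get
$$\hat{\mathbb E}[h(y-u)]\le\theta\,(C-s^2/4).\tag{5}$$

Let $\bar u=\mathbb E[u\mid J]$. Apply Lemma 6.2 to each component, then Jensen's inequality and Lemma 6.4:
$$\mathbb E|u-\bar u|\le512p\,(r+\sqrt\tau)^{1/(2p)}=512p\,\theta\,(1+s)^{1/(2p)}\le\theta\,(512p+256s).\tag{6}$$
Both $y$ and $\bar u$ are functions of $J$, and $1-y\bar u\ge0$. Hence
$$\mathbb E[h(y-\bar u)]=\mathbb E\big[\mathbb E[yh\mid J]\,(1-y\bar u)\big]\ge\gamma\,\mathbb E[1-yu]\ge\gamma\operatorname{err}(f).$$
By (5), (6), Lemma 6.4 and $\sqrt\tau\le\theta$,
$$\gamma\operatorname{err}(f)\le\mathbb E[h(y-u)]+\mathbb E|u-\bar u|\le\theta\,(C+512p+256s-s^2/4)\le Cp\,\theta.\qquad∎$$

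## 7 Conclusion

For well-separated symmetric log-concave mixtures, ordinary least-squares self-training tolerates pseudolabel error up to $(3-\sqrt3)/6$ and no further. Auxiliary heads extend this to $1/2-\Theta(\Delta^{-1/2})$ without symmetry, and the low-degree bound indicates that nearly linear data allow no more.

Our constants and the iteration bound for Algorithm 2 are large, and we have not tried to optimize them. We do not know whether the exponent $1/(2p)$ is optimal for $p\ge2$, or whether $\tilde O(d^{3/2})$ examples suffice just below the threshold. It would also be useful to know which neural network classes satisfy an analogue of Lemma 6.2.

## Appendix A: Proofs from Section 3

**Lemma A.1.** *In a two-class log-concave mixture, fix a classifier $\hat y$ and let $\bar f$ be its $L^2$ projection onto linear functions. Let $\delta,\nu\in(0,1)$. If $B\ge Cd/(\delta\nu^2)$, the least-squares fit $f$ on a fresh batch satisfies $\|f-\bar f\|_{L^2}\le\nu$ with probability at least $1-\delta$.*

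*Proof.* Let $\varphi$ be an $L^2$-orthonormal basis of the linear functions, and let $\hat\Sigma=\hat{\mathbb E}\varphi\varphi^\top$. Applying (1) to each class shows that $\|g\|_{L^4}\le C\|g\|_{L^2}$ for linear $g$. By Paley–Zygmund, $\mathbb P(|g|\ge\|g\|_{L^2}/2)\ge c$. These events form a class of VC dimension $O(d)$, so $\hat\Sigma\succeq cI$ with probability $1-e^{-cB}$ when $B\ge Cd$.

The coefficient vector of $f-\bar f$ is $\hat\Sigma^{-1}\hat{\mathbb E}[\varphi(\hat y-\bar f)]$. The sample average has mean zero, and its expected squared norm is at most $Cd/B$ by the fourth-moment bound. Markov's inequality completes the proof. ∎

*Proof of Proposition 3.3.* We use Lemma A.1 in every round with $\delta=1/(100T)$ and some $\nu\le0.01$.

**General mixtures.** Suppose the pseudolabels have error $\epsilon\le10^{-4}$. Projection is a contraction, so the next fit satisfies $\|f-y\|_{L^2}\le1/\Delta+2\sqrt\epsilon+\nu$. On each class, $f-y$ is log-concave with at most $\sqrt2$ times this norm. An error requires $|f-y|\ge1$, so (1) gives
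$$\operatorname{err}(f)\le\max\big\{e^{1-\Delta/5},\ e^{1-1/(9\sqrt\epsilon)},\ e^{1-1/(5\nu)}\big\}.$$
The first term is at most $e^{-\Delta/6}\le10^{-4}$, and the second is at most $\epsilon/2$. With $\nu=c/\log(1/\varepsilon)$, the third is at most $\min\{\varepsilon,10^{-4}\}$. Iterating proves the first claim.

**Elliptical mixtures.** By invariance, assume $z$ is isotropic and rotationally symmetric and $\mu=\Delta e_1$. Let $Z=z_1$ and $z_\perp=(z_2,\dots,z_d)$. The density of $z$ is radially nonincreasing, so the Bayes error is $\mathbb P(Z>\Delta)$ (Frei et al., 2022, Appendix C).

Write a fit as $a\,(x_1/\Delta+\langle b,z_\perp\rangle)$. If its pseudolabels have error $\epsilon\le0.01$, the population value of $a$ is
$$\frac{\Delta\,\mathbb E[\hat yx_1]}{1+\Delta^2}\ge\frac{\Delta^2(1-2\epsilon)-2\Delta\sqrt\epsilon}{1+\Delta^2}\ge0.9,$$
and the population value of $ab$ is $\mathbb E[\hat yz_\perp]$. Sampling changes each by at most $\nu$. Hence $a\ge0.8$ and
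$$\|b\|\le\tfrac54\big(\|\mathbb E[\hat yz_\perp]\|+\nu\big).\tag{7}$$
In the first round $\|\mathbb E[\hat yz_\perp]\|=\|\mathbb E[(\hat y-y)z_\perp]\|\le0.02$, so $\|b\|\le0.05$.

Now suppose $\hat y$ comes from a fit with $\|b\|\le0.05$, and put $\sigma^2=\Delta^{-2}+\|b\|^2\le0.003$. Its error is $\mathbb P(Z>1/\sigma)\le0.01$. Rotational symmetry, and the bound $\mathbb EZ^4\le24e$ from (1), give
$$\|\mathbb E[\hat yz_\perp]\|=\frac{\|b\|}\sigma\,\mathbb E\big[|Z|\mathbf 1(|Z|>1/\sigma)\big]\le\|b\|\,\sigma^2\,\mathbb EZ^4\le\|b\|/5.$$
By (7), the next fit has $\|b'\|\le\|b\|/4+5\nu/4$. With $\nu=\sqrt\varepsilon/100$, the final fit has $\|b\|^2\le\varepsilon$.

The density $\pi$ of $Z$ is nonincreasing on $[0,\infty)$, so $u^3\pi(u)/3\le\int_0^ut^2\pi(t)\,dt\le1/2$. The derivative of $v\mapsto\mathbb P(Z>v^{-1/2})$ is $u^3\pi(u)/2$ with $u=v^{-1/2}$, which is at most $3/4$. The excess error is therefore at most $\|b\|^2\le\varepsilon$. ∎

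## Appendix B: Proofs from Section 4

### B.1 Proof of Lemma 6.2

We use three classical results.

- **Remez's inequality.** A univariate polynomial $q$ of degree at most $j$ satisfies $\sup_I|q|\le(4|I|/|E|)^j\sup_E|q|$ for every interval $I$ and measurable $E\subset I$.
- **Bernstein's inequality.** If $f$ has degree at most $p$, then $|f'(t)|\le p\,(A^2-t^2)^{-1/2}\sup_{[-A,A]}|f|$ for $|t|<A$.
- **The localization lemma** (Lovász and Simonovits, 1993). Let $G_1,G_2$ be lower semicontinuous integrable functions on $\mathbb R^d$ with positive integrals. There are $a,b\in\mathbb R^d$ and an affine $\ell:[0,1]\to[0,\infty)$ with $\int_0^1\ell(t)^{d-1}G_i((1-t)a+tb)\,dt>0$ for $i=1,2$.

Write $\psi=\mathbb E\chi(\|F(X)\|)$.

**One dimension.** A point mass is trivial, so normalize $X$ to have mean zero and unit variance. Take any $s>0$ with $\psi\le s^{2p}$. We claim that $\mathbb E|u-\mathbb Eu|\le256ps$. Set $A=1/(64s)$. The claim is trivial if $A<2$, so assume $A\ge2$.

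By the inequalities of Markov and Chebyshev, with probability at least $1/2$ we have both $|X|\le2$ and $\big|\|F(X)\|-1\big|\le4s^{2p}$. The density of $X$ is at most $1$. So the polynomial $q=\|F\|^2-1$ satisfies $|q|\le12s^{2p}$ on a subset of $[-2,2]$ of length at least $1/2$. Remez's inequality gives
$$\sup_{[-A,A]}|q|\le(16A)^{2p}\cdot12s^{2p}=12\cdot4^{-2p}<1.$$
Thus $|f|\le\sqrt2$ on $[-A,A]$, and Bernstein's inequality gives $|f'|\le2p/A$ on $[-A/2,A/2]$. Outside that interval, clipped values differ by at most $2\le4|t|/A$. Consequently
$$|\operatorname{clip}f(t)-\operatorname{clip}f(0)|\le4p|t|/A=256ps|t|\quad\text{for all }t.$$
The standard deviation of $u$ is therefore at most $256ps$, which proves the claim.

It follows that $\mathbb E|u-\mathbb Eu|\le256p\,\psi^{1/(2p)}$. For every $s>0$ we have $\psi^{1/(2p)}\le s+s^{1-2p}\psi$. Hence, for every $m>\mathbb Eu$ and $s>0$,
$$\mathbb E(u-m)_+\le128p\,(s+s^{1-2p}\psi).\tag{8}$$

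**Any dimension.** All integrands are bounded and continuous. By convolving with a small Gaussian and passing to the limit, we may assume that $X$ has a continuous density $\pi$. Suppose (8) fails for some $m>\mathbb Eu$ and $s>0$. Then
$$G_1=(m-u)\,\pi,\qquad G_2=\big[(u-m)_+-128p\,(s+s^{1-2p}\chi(\|F\|))\big]\pi$$
both have positive integrals. Localization gives a segment carrying a log-concave density, proportional to $\ell^{d-1}\pi$, under which $m>\mathbb Eu$ and (8) fails. The restriction of $F$ to that segment has degree at most $p$, which contradicts the one-dimensional case.

So (8) holds in every dimension. Let $m\downarrow\mathbb Eu$ and $s\downarrow\psi^{1/(2p)}$, and use $\mathbb E|u-\mathbb Eu|=2\,\mathbb E(u-\mathbb Eu)_+$. ∎

### B.2 Proof of Lemma 6.3

Write $V'_{t+1}=\hat{\mathbb E}[\phi Y_t^\top]$, and let $\bar Y_t=(\tau/\rho_t,Y_t)$, which is a unit vector. Bessel's inequality gives $\|V'_t\|_F\le1$. Step 3 gives $\|V_t-V'_t\|_F\le\tau$. Hence $\|V_t\|_F\le2$ for all $t$.

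**Descent.** For any assignment $\bar Y$ of unit vectors to the sample, define
$$\Phi(V,\bar Y)=\|V\|_F^2+1-2\,\hat{\mathbb E}\langle(\tau,f+\lambda h,g),\bar Y\rangle.$$
Then $\Phi(V_t,\bar Y)=L(V_t)+\hat{\mathbb E}[\rho_t\|\bar Y-\bar Y_t\|^2]$. Also, $\Phi(V,\bar Y_t)$ equals $\|V-V'_{t+1}\|_F^2$ plus a constant. Step 3 produces a Frobenius-nearest matrix with all singular values at least $\xi$, and $W_t$ also has that property. Therefore $\Phi(V_{t+1},\bar Y_t)\le\Phi(V_t,\bar Y_t)$. With $\delta_t^2=\hat{\mathbb E}\|\bar Y_{t+1}-\bar Y_t\|^2$, this gives
$$L(V_{t+1})+\tau\delta_t^2\le L(V_t).$$
Since $L(V_0)\le2$ and $L\ge-2\lambda-2\tau\ge-4$, we have $\sum_t\delta_t^2\le6/\tau$.

**A window with little movement.** Let $m=\lceil2\tau^{-1}\log(5/\xi)\rceil$, so that $(1+\tau)^m\ge5/\xi$. Our choice of $T$ ensures $T\ge192nm^4/\tau^3$. By the pigeonhole principle and Cauchy–Schwarz, some $t\in[1,T]$ satisfies
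$$\sum_{j=t-1}^{t+m-2}\delta_j\le m\sqrt{\frac{12}{\tau T}}\le\frac{\tau}{4m\sqrt n}.\tag{9}$$
In particular,
$$\|V_t-V'_{t+1}\|_F\le\|V_t-V'_t\|_F+\delta_{t-1}\le2\tau.\tag{10}$$
Let $S_j=\hat{\mathbb E}[\phi\phi^\top/\rho_j]$. The first coordinate of $\bar Y_j$ is $\tau/\rho_j$, so $|1/\rho_{j+1}-1/\rho_j|\le\sqrt n\,\delta_j/\tau$ at every sample point. By (9), $\|S_j-S_t\|\le1/(4m)$ for $t\le j<t+m$.

**The auxiliary heads force $\|S_t\|\le1+\tau$.** Suppose not, and let $M=S_{t+m-1}\cdots S_t$. Then
$$\|M-S_t^m\|\le\big(\|S_t\|+\tfrac1{4m}\big)^m-\|S_t\|^m\le\tfrac12\|S_t\|^m.$$
Since $S_t$ is symmetric, $\|M\|\ge\frac12\|S_t\|^m\ge5/(2\xi)$. We have $W'_{j+1}=S_jW_j$, and Step 3 can only increase $WW^\top$. Hence
$$W_{t+m}W_{t+m}^\top\succeq MW_tW_t^\top M^\top\succeq\xi^2MM^\top,$$
where the iteration is continued past $T$ if needed. This gives $\|W_{t+m}\|\ge5/2$, contradicting $\|V_{t+m}\|_F\le2$.

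**Global optimality.** The inequality $2\rho\le\rho_t+\rho^2/\rho_t$ bounds $L$ below by a quadratic that agrees with it at $V_t$. Explicitly, for every $E$,
$$L(V_t+E)\ge L(V_t)+2\langle V_t-V'_{t+1},E\rangle+\operatorname{tr}\big(E^\top(I-S_t)E\big).$$
The function $L$ is smooth and coercive. A minimizer $V^*$ is stationary, so it equals the least-squares fit to its own pseudolabels and has $\|V^*\|_F\le1$. Take $E=V^*-V_t$, so that $\|E\|_F\le3$. Then (10) and $\|S_t\|\le1+\tau$ give $L(V^*)\ge L(V_t)-12\tau-9\tau$. Finally, $L(V_T)\le L(V_t)$. ∎

### B.3 Proof of Lemma 6.4

By symmetrization and Markov's inequality, it suffices to bound both Rademacher complexities by $C\sqrt{N/n}\log^2n$. The class $\{\operatorname{clip}f\}$ has pseudo-dimension at most $N$, and $|h|\le1$. So the first complexity is $O(\sqrt{N/n})$.

For the second, fix the sample and a scale $s\in[1/n,1/2]$. For each $F$, the Johnson–Lindenstrauss lemma gives a linear map $A$ into dimension $j=O(s^{-2}\log n)$ that preserves every $\|F(x_i)\|$ within a factor $1\pm s$. The function $\chi$ is $1$-Lipschitz and constant on $[2,\infty)$. Replacing $F$ by $AF$ thus changes each $\chi(\|F(x_i)\|)$ by at most $4s$.

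The map $AF$ has $jN$ coefficients. The positions of the numbers $\|AF(x_i)\|$ relative to the grid $s,2s,\dots,\lceil2/s\rceil s$ are determined by the signs of at most $3n/s$ quadratic polynomials in these coefficients. Any $M$ quadratics in $K$ variables have at most $(CM)^K$ sign patterns (Warren, 1968; Pollack and Roy, 1993).

It follows that the class $\{\chi(\|F\|)\}$ has a sup-norm cover on the sample of radius $5s$ and log-cardinality $O(Ns^{-2}\log^2n)$. Dudley's entropy integral bounds its Rademacher complexity by
$$\frac Cn+\frac C{\sqrt n}\int_{1/n}^1\frac{\sqrt N\log n}{s}\,ds\le C\sqrt{N/n}\,\log^2n.\qquad∎$$

### B.4 Proof of Theorem 4.4

**Construction.** Set $\kappa=3\gamma\le1/3$, $\sigma=4\kappa^2$ and $\omega=\sqrt{1-\sigma^2}$. Given $y$, draw $t\in[-1,1]$ with density proportional to $e^{y\kappa t-t^2/2}$. Let $\zeta$ be an independent Laplace variable of unit variance, let $G\sim N(0,I_d)$ be independent, and put
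$$a_y(t)=\omega\,y\,e^{-y\kappa t},\qquad s=a_y(t)+\sigma\zeta,\qquad z=sv+(I-vv^\top)G.$$
Under $\mathcal Q$, the variable $t$ has the same marginal and $z\sim N(0,I_d)$ is independent of $t$.

In the $(t,s)$ plane, each class is a strip of width $\sigma$ bent by about $\kappa^2$. The bending hides the correlation between $t$ and $y$ from the first two conditional moments of $s$. Log-concavity survives because $\kappa^2\lesssim\sigma$, which is the source of the square root.

**Part (a).** On $[-1,1]\times\mathbb R$, the negative log-density of $(t,s)$ given $y$ is, up to a constant,
$$\max_\pm\Big\{t^2/2-y\kappa t\pm\sqrt2\,(s-a_y(t))/\sigma\Big\}.$$
Both functions are convex, because $\sqrt2|a_y''|/\sigma\le\sqrt2e^\kappa/4<1$. Hence both classes are log-concave. The advantage on each class is
$$\frac{\int_0^1\sinh(\kappa t)e^{-t^2/2}dt}{\int_0^1\cosh(\kappa t)e^{-t^2/2}dt}\ge\frac{\kappa(1-e^{-1/2})}{\cosh\kappa}\ge\gamma.$$
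The linear function $s/\omega+\kappa t$ differs from $y$ by $y(e^{-y\kappa t}-1+y\kappa t)+\sigma\zeta/\omega$. So $\alpha_1\le6\kappa^2$, and $\Delta\ge c/\gamma^2$.

**Part (b).** We have $\mathbb P(y\mid t)=e^{y\kappa t}/(2\cosh\kappa t)$. Summing over $y$ gives
$$\mathbb E[s\mid t]=0,\qquad\mathbb E[s^2\mid t]=\omega^2+\sigma^2=1.$$
Let $H_j$ be the orthonormal Hermite polynomials, $\eta_j(t)=\mathbb E[H_j(s)\mid t]$ and $\beta_j=\mathbb E\eta_j(t)^2$. Then $\beta_0=1$ and $\beta_1=\beta_2=0$. We also have $\mathbb E[|s|^j\mid t]\le(Cj)^j$. The formula $H_j(s)=\mathbb E(s+\mathrm iG_1)^j/\sqrt{j!}$, with the expectation over $G_1\sim N(0,1)$, then gives $\beta_j\le(Cj)^j$.

For a multi-index $I$ of size $j$, under $\mathcal D_v$ we have $\mathbb E[H_I(z)\mid t]=\sqrt{j!/I!}\;v^I\eta_j(t)$. Expand $\psi$ in Hermite polynomials of $z_1,\dots,z_n$, with coefficients depending on $t_1,\dots,t_n$. The $t_i$ have the same law under $P$ and $Q$, so the degree-zero term cancels. Cauchy–Schwarz gives $(\mathbb E_P\psi-\mathbb E_Q\psi)^2\le\Lambda\operatorname{Var}_Q\psi$, where
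$$\Lambda=\sum_{m=1}^D\mathbb E\langle v,v'\rangle^m\sum_{j_1+\dots+j_n=m}\ \prod_{i=1}^n\beta_{j_i}$$
and $v'$ is an independent copy of $v$.

Only sequences whose nonzero entries are at least $3$ contribute. There are at most $2^mn^{m/3}$ of these, and each product is at most $(CD)^m$. Moreover $|\mathbb E\langle v,v'\rangle^m|\le(m/d)^{m/2}$. Under the assumed bound on $n$,
$$\Lambda\le\sum_{m\ge3}\big(Cn^{1/3}D^{3/2}d^{-1/2}\big)^m\le CnD^{9/2}d^{-3/2}.$$

**Part (c).** Let $\hat y$ be the learned classifier and $b=\mathbb E[\hat yz]$. The vector $z$ is isotropic, so $\|b\|\le1$. With probability $0.99$, $O(d)$ fresh examples give an estimate $\hat b$ within $1/12$ of $b$. Let $u=\hat b/\|\hat b\|$.

Suppose $\hat y$ has error at most $1/4$ under $\mathcal D_v$. For small $\gamma$, we have $\langle b,v\rangle\ge1/2-\mathbb E|s-y|\ge1/3$, so $\langle u,v\rangle\ge1/5$. Also $\mathbb Es^4\le2$, and therefore
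$$\mathbb E\langle u,z\rangle^4-3=\langle u,v\rangle^4(\mathbb Es^4-3)\le-5^{-4}.$$
Under $\mathcal Q$, the left side is zero for every unit vector $u$. Eighth moments are bounded under both hypotheses, so $O(1)$ more examples distinguish the two cases with probability $0.99$. ∎

## Appendix C: Proofs from Section 5

*Proof of Corollary 5.1.* We build a pseudolabeler from $k\ge C$ labeled examples. Let $\varphi$ be a basis of the affine functions on the support of $x$. Estimate $\hat\Sigma=\hat{\mathbb E}\varphi\varphi^\top$ from $Cd$ unlabeled examples and $\hat b=\hat{\mathbb E}[y\varphi]$ from the labeled ones. Put $g=\langle\hat\Sigma^{-1}\hat b,\varphi\rangle$.

This function does not depend on the basis, so take $\varphi$ orthonormal in $L^2$. Then $b=\mathbb E[y\varphi]$ has $\|b\|^2=1-\alpha_1^2\ge1/2$. The following bounds hold together with probability $0.96$.

- As in Lemma A.1, $\hat\Sigma\succeq cI$.
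- By Markov's inequality $b^\top\hat\Sigma b\le C$, so $b^\top\hat\Sigma^{-1}b\ge\|b\|^4/(b^\top\hat\Sigma b)\ge c$.
- Given $\hat\Sigma$, the quantity $\mathbb E[yg]=b^\top\hat\Sigma^{-1}\hat b$ has mean $b^\top\hat\Sigma^{-1}b$ and variance $O(1/k)$. So it is at least a constant $c_0>0$.
- By Markov's inequality, $\|g\|_{L^2}\le s:=C\sqrt{1+d/k}$.

Let $h=\operatorname{clip}(g/K)$ with $K=Cs\log s$. Applying (1) to each class gives $\mathbb E[|g|\mathbf 1(|g|>K)]\le c_0/2$. Hence $h$ has advantage at least $c_0/(2K)$.

If $\Delta$ exceeds a large constant and $k$ is a large multiple of $1+d\log^2(\Delta)/\Delta$, this advantage exceeds the threshold $C/\sqrt\Delta$ of Corollary 4.3. Applying that corollary at its threshold completes the proof. ∎
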